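\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{claim}[equation]{Claim}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{observation}[equation]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sps}{\Sigma^{k}\Pi\Sigma}
\newcommand{\spsd}[1]{\Sigma^{k}\Pi^{#1}\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
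\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A Tight Conditional Lower Bound for Proper Reconstruction\\
of Multilinear Depth-3 Circuits of Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peleg, Shpilka and Volk gave an algorithm for proper reconstruction of multilinear depth-$3$ circuits of top fan-in $k$ whose running time is a fixed polynomial times a tower function of $k$. They asked how large $k$ can be before the problem becomes intractable. We answer this for circuits of constant degree over $\R$ and $\C$, assuming that 3SAT is exponentially hard. In characteristic zero we prove the following.
\begin{enumerate}
\item 3SAT on $\Omega(k^3)$ variables reduces, in time $2^{O(k)}$, to deciding whether a \emph{quadratic} polynomial has a multilinear depth-$3$ circuit of top fan-in $k$. Under the randomized Exponential Time Hypothesis, proper reconstruction therefore has no $2^{o(k^3)}\poly(n,c)$ time algorithm, where $n$ is the number of variables and $c$ is the bit complexity.
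\item Over $\R$ and $\C$, for polynomials with integer coefficients, multilinear circuits with $k$ gates of constant degree can be properly reconstructed in randomized time $2^{O(k^3)}\poly(n,c)$.
\item Unconditionally, there is a quadratic that needs $k+1$ multilinear gates, although every restriction of it to fewer than $2^{\Omega(k^2)}$ variables needs only $k$. This is tight for gates of constant degree.
\end{enumerate}
Both lower bounds use the fact that a multilinear circuit may need linear forms outside the span of the essential variables of its output. The same fact exposes a gap in the low degree step of the earlier algorithm, which we repair over $\R$ and $\C$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In the reconstruction problem for a circuit class, an algorithm may evaluate an unknown polynomial from the class at points of its choice, and it has to produce a circuit for that polynomial. The algorithm is \emph{proper} if this circuit lies in the same class. For depth-$3$ circuits the main parameter of the class is the number $k$ of multiplication gates, and a proper algorithm may not exceed it.

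For several kinds of depth-$3$ circuits there are proper algorithms whose running time is a function of $k$ times a fixed polynomial in the other parameters. The growth of this function determines the range of $k$ in which reconstruction is efficient. We study it for multilinear circuits. The known hardness results in this area come from tensor rank, and so begin in degree three. We show that multilinearity is a separate source of hardness. It is present in degree two, and it leads to a larger exponent than that of tensors of constant order.

\subsection{Circuit Classes}

A $\sps$ circuit is an expression $\sum_{t=1}^k\prod_j \ell_{t,j}$ in which the $\ell_{t,j}$ are affine functions. The $k$ products are its \emph{gates}, and some of them may be zero. If each gate has at most $d$ factors we call it a $\spsd{d}$ circuit. The circuit is \emph{multilinear} if no two factors of the same gate share a variable. Each gate may split the variables among its factors in its own way. If all gates use one prescribed partition, with one linear form on each part, the circuit is \emph{set-multilinear}. The smallest $k$ in that model is the tensor rank.

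Karnin and Shpilka \cite{KS09} studied proper reconstruction of multilinear $\sps$ circuits for constant $k$ over small fields, and Bhargava, Saraf and Volkovich \cite{BSV21} did so over large and infinite fields. In both works the exponent of $n$ grows with $k$. Peleg, Shpilka and Volk \cite{PSV24} removed this dependence. Their bound, for both the multilinear and the set-multilinear model, is $\poly(n,d,c)\cdot k^{k^{k^{k^{O(k)}}}}$. For the set-multilinear model over $\R$ and $\C$, Bhargava and Shringi \cite{BS25} then lowered the dependence on $k$ to $2^{k^{O(1)}}$. Without multilinearity, Saraf, Shringi and Varadarajan \cite{SSV25} gave a quasi-polynomial time algorithm for constant $k$ whose output is a generalized depth-$3$ circuit.

In the other direction, tensor rank is NP-hard \cite{Has90}, and as noted in \cite{BS25}, the Exponential Time Hypothesis (ETH) excludes polynomial time tensor decomposition for $k=\omega(\log n)$. These statements concern algorithms whose output must be set-multilinear. They do not directly apply to an algorithm that may output any multilinear circuit, and we know of no earlier lower bound for that task. Locating the value of $k$ at which reconstruction becomes intractable is the first open problem in \cite{PSV24}.

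\subsection{Our Results}

Fields have characteristic zero unless we say otherwise. Input polynomials have $n$ variables and integer coefficients of at most $c$ bits. A reconstruction algorithm may output a circuit over a number field, which it specifies by the minimal polynomial of a primitive element.

Our main result is an unconditional reduction.

\begin{theorem}\label{thm:sat}
Let $\Phi$ be a 3CNF with $N$ variables and no repeated clauses, and let $k=3200\lceil N^{1/3}\rceil$. In deterministic time $2^{O(k)}$ one can construct a homogeneous multilinear quadratic $f$, with $2^{O(k)}$ variables and integer coefficients of $\poly(k)$ bits, such that:
\begin{enumerate}
\item If $\Phi$ is satisfiable, then $f$ has a multilinear $\spsd{2}$ circuit over $\Q$.
\item If $\Phi$ is unsatisfiable, then $f$ has no multilinear $\sps$ circuit, of any degree, over any field of characteristic zero.
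\end{enumerate}
\end{theorem}

We draw conclusions from it under two hypotheses about bounded-error randomized algorithms for 3SAT. The randomized \emph{Satisfiability Hypothesis}, after Stearns and Hunt \cite{SH90}, says that time $2^{O(N^{1-\delta})}$ is impossible for every $\delta>0$. Randomized \emph{ETH}, after Impagliazzo and Paturi \cite{IP01}, is the stronger statement that time $O(2^{\delta N})$ is impossible for some $\delta>0$.\footnote{Perles and Weinstein \cite{PW26} mention a recently claimed refutation of ETH, which we have not examined. This is one reason for stating the reduction separately and for including the weaker hypothesis. Theorems~\ref{thm:sat}, \ref{thm:alg} and~\ref{thm:restrict} use neither hypothesis.}

\begin{corollary}\label{cor:hard}
Consider randomized algorithms that are given $k$ and black box access to a polynomial with a multilinear $\spsd{2}$ circuit over $\Q$, and that output a multilinear $\sps$ circuit for it with probability at least $2/3$.
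\begin{enumerate}
\item Under the randomized Satisfiability Hypothesis, no such algorithm runs in time $2^{O(k^{3-\varepsilon})}\poly(n,c)$, for any $\varepsilon>0$.
\item Under randomized ETH, no such algorithm runs in time $2^{o(k^3)}\poly(n,c)$. Moreover, if $k_0(n)=\omega((\log n)^{1/3})$, then none handles all $k\le k_0(n)$ in time $\poly(n,c)$.
\end{enumerate}
\end{corollary}

For circuits of constant degree there is a matching algorithm.

\begin{theorem}\label{thm:alg}
Let $\F\in\{\R,\C\}$. There is a randomized algorithm that, given $k$, $d\ge2$ and black box access to $f\in\Z[x_1,\dots,x_n]$ that has a multilinear $\spsd{d}$ circuit over $\F$, finds such a circuit with high probability in time $2^{O(k^3d^2\log d)}\poly(n,c)$.
\end{theorem}

Thus, under randomized ETH and for each fixed $d\ge 2$, multilinear $\spsd{d}$ circuits over $\R$ or $\C$ can be properly reconstructed in polynomial time for $k=O((\log n)^{1/3})$, and not for $k=\omega((\log n)^{1/3})$. Tensors of fixed order are easier. A tensor of rank $k$ can be compressed to side length $k$, after which a decomposition has $O(k^2)$ unknowns and can be found in time $2^{O(k^2)}\poly(n,c)$ using Theorem~\ref{thm:bpr}.

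The algorithms of \cite{KS09,BSV21,PSV24} learn about $f$ from its restrictions to small sets of variables. As in \cite{PSV24}, we write $f|_{B,b}$ for the result of substituting $b_i$ for every $x_i$ with $i\notin B$. The sets constructed there preserve the ranks of certain clusters of gates. Our last result determines how large $B$ must be in order to preserve the top fan-in itself.

\begin{theorem}\label{thm:restrict}
Let $\F$ have characteristic zero.
\begin{enumerate}
\item For every $k\ge1280$ there is a multilinear quadratic $f$ with integer coefficients that has a multilinear $\Sigma^{k+1}\Pi^2\Sigma$ circuit and no multilinear $\sps$ circuit over $\F$, but for which $f|_{B,b}$ has a multilinear $\spsd{2}$ circuit whenever $|B|<2^{\lfloor k/640\rfloor^2}$ and $b\in\F^n$.
\item Let $d\ge2$. If a multilinear polynomial $f$ of degree at most $d$ has no multilinear $\spsd{d}$ circuit over $\F$, then there is a set $B$ of size at most $(d^k+1)^{kd}$ such that $f|_{B,0}$ has none either.
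\end{enumerate}
\end{theorem}

For constant $d$ the answer is therefore $2^{\Theta(k^2)}$. In contrast, a tensor of order $d$ and rank greater than $k$ has a subtensor of rank greater than $k$ on at most $d(k+1)$ variables. (Take a nonzero minor of order $k+1$ of a flattening if there is one, and a basis of the slices in each direction otherwise.) Karam \cite{Kar22} studies the corresponding question for other notions of tensor rank.

\subsection{Proof Technique}

\subsubsection{The Lower Bounds}

Consider a circuit $\sum_{t\le k}\ell_{t,0}\ell_{t,1}$ with linear forms $\ell_{t,0},\ell_{t,1}$. Each variable has a vector of $2k$ coefficients in it, and the coefficients of the output are the pairwise products of these vectors under a fixed bilinear form. Multilinearity says that each vector lies in one of $2^k$ coordinate subspaces. We call the name of that subspace the \emph{label} of the variable. This is a weighted version of a familiar description of biclique covers; see \cite{HHM77}, and \cite{BCC22} for the version over $\F_2$.

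The bilinear form may be degenerate on the span of the vectors. The output then does not determine some of their coordinates, and each variable can use these hidden coordinates as a private witness for its membership in one of the subspaces. We arrange for the circuit to store a matrix of $\Theta(k^2)$ field elements that is shared by all variables. A single variable can read a constant number of entries, guess their $\Theta(k)$ binary digits in its hidden coordinates, and check a clause on these digits. This accounts for $\Theta(k^3)$ bits. Packing a SAT assignment into a square array is a known way to obtain quadratic exponents, and it is used for matrix completion in \cite{PW26}. The third factor of $k$ comes from the hidden coordinates.

The main difficulty is to force \emph{every} circuit with $k$ gates to have the intended form. Rank alone cannot do this, because hidden coordinates exist only when the rank of the quadratic is less than $2k$. We instead add $2^{O(k)}$ variables that need almost all of the $2^k$ labels. Exponentially large gadgets play a similar role in the lower bound of Cygan, Pilipczuk and Pilipczuk for edge clique cover \cite{CPP16}. Our gadget leaves a small fraction of the labels unused, and the variables that read the shared matrix can use those. The fraction is small enough that the used labels contain a Hamming ball of radius two. On such a ball the circuit is determined up to its obvious symmetries, and this suffices.

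Gates of higher degree provide more labels, so they need a separate argument. We combine the substitution method of Shpilka and Wigderson \cite{SW01} with Rado's theorem to replace all gates but $j$ by quadratic gates, where the remaining $j$ gates contribute rank less than $j$. We then show that, for our polynomial, so small a rank cannot make up for the loss of $j$ gates.

\subsubsection{The Upper Bounds}

We describe a circuit by a \emph{template} of $O(k^2d^2)$ field elements, which records its hidden coordinates as well as its visible ones. Once the template is fixed, each variable imposes the condition that a known vector lies in a union of $d^k$ subspaces. Such a union is defined by equations of degree $d^k$. A dimension count, of the kind used by Deza and Frankl \cite{DF87}, gives the second part of Theorem~\ref{thm:restrict}. Solving for the template, with $O(k^2d^2)$ unknowns and degree about $d^k$, gives Theorem~\ref{thm:alg}.

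\subsubsection{A Gap in Earlier Work and Its Repair}\label{sec:gap}

The algorithm of \cite{PSV24} relies on a procedure for low degree polynomials, which appears in Section 5.1 of the revised full version and is adapted there from \cite[Lemma 6.4]{BSV21}. The procedure computes the essential variables of $f$. It then solves for a circuit whose factors are affine combinations of these linear forms, subject to equations that express multilinearity in the original variables. The resulting system need not have a solution.

\begin{example}\label{ex:gap}
Put $p_e=\sum_{i=1}^5 i^e x_i$ and
\[
f=\sum_{1\le i<j\le5}(i-j)^2x_ix_j=p_0p_2-p_1^2 .
\]
Grouping the monomials by their first variable gives a multilinear $\Sigma^4\Pi^2\Sigma$ circuit for $f$. The essential variables span the same space as $p_0,p_1,p_2$. The coefficients of a nonzero form in this space are the values at $1,\dots,5$ of a nonzero polynomial of degree at most two, so at least three of the five are nonzero. Any two such forms share a variable. Hence a multilinear gate built from them has degree at most one, and no sum of such gates equals $f$.
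\end{example}

The matrix $((i-j)^2)$ is a standard example separating rank from nonnegative rank \cite{BL09}. Here it shows that projecting a circuit onto the essential variables can destroy multilinearity. The example refutes the procedure, not the lemma that the procedure is meant to prove. Over $\R$ and $\C$, for integer inputs, Theorem~\ref{thm:alg} proves that lemma with a better running time. Remark~\ref{rem:fields} comments on other fields. The set-multilinear procedure is unaffected by the example, and our proofs use no result of \cite{BSV21,PSV24}.

\subsection{Open Problems}

Corollary~\ref{cor:hard} applies to multilinear circuits of all degrees, but our upper bound matches it only for constant degree. We do not know whether the exponent remains $k^{3+o(1)}$ when the degree grows.

Our reduction needs the output to have at most $k$ gates. It would be interesting to know how hard the problem is when $2k$, or $\poly(k)$, multilinear gates are allowed.

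\section{Preliminaries}

We write $e_i$ for the $i$-th unit vector and $\dist$ for Hamming distance. For $\sigma\in\{0,1\}^k$, the string $\sigma^t$ is $\sigma$ with bit $t$ flipped, and $\sigma^{tt'}=(\sigma^t)^{t'}$.

\subsection{Essential Variables}

The number $m$ of \emph{essential variables} of $f$ is the dimension of the span of its first order partial derivatives. A polynomial with a $\spsd{d}$ circuit has $m\le kd$.

\begin{lemma}[\cite{Car06,Kay11}]\label{lem:essential}
Let $f$ have degree at most $d$ and $m$ essential variables. Then $f(x)=g(\sum_i x_iv_i)$, where $v_1,\dots,v_n$ span $\F^m$ and $g$ is an $m$-variate polynomial whose $m$ partial derivatives are linearly independent. If $f$ has integer coefficients, then rational vectors $v_i$ and a black box for $g$ can be computed from a black box for $f$ in randomized time $\poly(n,d,c)$.
\end{lemma}

\subsection{Polynomial Systems over the Reals}

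\begin{theorem}[{\cite[Chapter 13]{BPR06}}]\label{thm:bpr}
Given $s$ polynomials in $\ell$ variables, of degree at most $D\ge2$ and with integer coefficients of at most $\tau$ bits, one can list in time $(sD)^{O(\ell)}\poly(\tau)$ all sign vectors that they attain on $\R^\ell$. Within the same time one can find, for each sign vector, a point attaining it, with coordinates in an explicitly given real number field.
\end{theorem}

\subsection{Quadratics and Gram Matrices}

We view $w\in\F^{2k}$ as a list of $k$ \emph{pairs} $(w_{t,0},w_{t,1})$ and define
\[
Q(w)=\sum_{t=1}^k w_{t,0}w_{t,1},\qquad
\ip{w}{w'}=\sum_{t=1}^k\bigl(w_{t,0}w'_{t,1}+w_{t,1}w'_{t,0}\bigr).
\]
The bilinear form is nondegenerate, and orthogonality in $\F^{2k}$ always refers to it. For a \emph{label} $\sigma\in\{0,1\}^k$ let
\[
L_\sigma=\{w: w_{t,1-\sigma_t}=0\text{ for all }t\},\qquad \cZ_k=\bigcup_\sigma L_\sigma .
\]
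So $\cZ_k$ consists of the vectors that have a zero in every pair. For $w\in L_\sigma$ put $w[t]=w_{t,\sigma_t}$. If $w\in L_\sigma$ and $w'\in L_\tau$, then
\begin{equation}\label{eq:pairing}
\ip{w}{w'}=\sum_{t:\,\sigma_t\ne\tau_t}w[t]\,w'[t].
\end{equation}

The \emph{matrix} of a quadratic form is its Hessian, and the \emph{rank} of the form is the rank of this matrix. A \emph{quadratic gate} is a product of two linear forms, possibly zero, on disjoint sets of variables.

\begin{observation}\label{obs:gram}
A quadratic form with matrix $A$ is a sum of $k$ quadratic gates if and only if there are $w_1,\dots,w_n\in\cZ_k$ with $A_{ij}=\ip{w_i}{w_j}$ for all $i,j$.
\end{observation}

\begin{proof}
A sum of $k$ products of two linear forms is $Q(\sum_i x_iw_i)$, where $w_i$ lists the coefficients of $x_i$ in the $2k$ forms. Its matrix is $(\ip{w_i}{w_j})_{i,j}$. The variable $x_i$ occurs in at most one factor of every product exactly when $w_i\in\cZ_k$.
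\end{proof}

Three operations preserve both $\cZ_k$ and the bilinear form: permuting the pairs, swapping the two entries of a pair, and multiplying the entries of a pair by $\gamma$ and $\gamma^{-1}$. We call them \emph{symmetries}.

\subsection{Gates of High Degree}

Rado's theorem \cite{Rad42} states that a finite family of finite sets of vectors has linearly independent representatives if and only if, for every $j$, the union of any $j$ of the sets spans a space of dimension at least $j$.

\begin{lemma}\label{lem:degree}
Let $f$ be a quadratic form with a multilinear $\sps$ circuit. Then either $f$ is a sum of $k$ quadratic gates, or for some $1\le j\le k$ it is a sum of $k-j$ quadratic gates and a quadratic form of rank at most $j-1$.
\end{lemma}

\begin{proof}
Let $H$ be the set of gates of degree at least three. For $J\subseteq H$ let $W_J$ be the span of the linear parts of all factors of the gates in $J$. Choose $J$ to maximize $|J|-\dim W_J$, taking $J=\emptyset$ if the maximum is zero. For every $J'\subseteq H\setminus J$, maximality gives
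\[
\dim W_{J'}\ge\dim W_{J\cup J'}-\dim W_J\ge|J'| .
\]
By Rado's theorem we can choose one factor of each gate in $H\setminus J$ so that their linear parts are independent. These factors have a common zero $p$.

Substitute $x+p$ for $x$ and take homogeneous parts of degree two. This leaves $f$ unchanged. A gate of degree at most two becomes a quadratic gate. After the shift, a gate in $H\setminus J$ has the form $\ell\cdot T$, where $\ell$ is a linear form and $T$ involves none of its variables. Its part of degree two is $\ell$ times the linear part of $T$, which is again a quadratic gate. The gates in $J$ contribute a quadratic form in the elements of $W_J$. If $J\neq\emptyset$, its rank is at most $\dim W_J\le|J|-1$.
\end{proof}

\section{Forcing the Gates of a Circuit}\label{sec:force}

This section shows that a quadratic can confine the coefficient vectors of some of its variables to prescribed cosets of a prescribed subspace.

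\begin{definition}\label{def:coset}
A \emph{coset instance} of size $\kappa$ consists of a subspace $U_0\subseteq\Q^{2\kappa}$ of dimension $1\le e\le\kappa$, given by an integer basis, and vectors $a_1,\dots,a_M\in\Z^{2\kappa}$. A \emph{solution over $\F$} is a list of pairwise orthogonal vectors $w_i\in(a_i+U_0)\cap\cZ_\kappa$, for $i\in[M]$.
\end{definition}

Here and below, when we work over $\F$, a rational subspace stands for its span over $\F$.

\begin{theorem}\label{thm:force}
Given a coset instance of size $\kappa$ and an integer $k\ge64\kappa$, one can construct a homogeneous multilinear quadratic $f$ with integer coefficients and at most $k4^k+M$ variables, such that over every field $\F$ of characteristic zero the following are equivalent:
\begin{enumerate}
\item The instance has a solution.
\item $f$ is a sum of $k$ quadratic gates.
\item $f$ has a multilinear $\sps$ circuit.
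\end{enumerate}
If the numbers in the instance have at most $c_0$ bits, then the coefficients of $f$ have $\poly(k,c_0)$ bits and the construction takes time $2^{O(k)}\poly(M,c_0)$.
\end{theorem}

\subsection{The Construction}

We first append a Reed--Solomon encoding to the vectors of $U_0$. Using the given basis, identify each $u\in U_0$ with a univariate polynomial $p_u$ of degree less than $e$. Extend $u$ to $k$ pairs by letting pair $t$ be $(p_u(t),0)$ for $\kappa<t\le k$. The extended vectors form a subspace $U\subseteq\Q^{2k}$ of dimension $e$. Extend each $a_i$ to $k$ pairs by zeros.

Call a label $\sigma\in\{0,1\}^k$ \emph{good} if $\sigma_t=1$ for at least $5\kappa$ positions $t>\kappa$. Let $\cG$ be the set of good labels, and for $\sigma\in\cG$ put
\[
K_\sigma=L_\sigma\cap U^\perp .
\]

\begin{claim}\label{cl:count}
Fewer than $2^k/k^2$ labels are not good.
\end{claim}

\begin{proof}
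Let $X$ be the number of ones among the last $k-\kappa$ bits of a random label. By Markov's inequality, $(3/4)^3<1/2$ and $k\ge64\kappa\ge64$,
\[
\Pr[X<5\kappa]\le2^{5\kappa}\,\mathbb{E}[2^{-X}]=2^{5\kappa}(3/4)^{k-\kappa}\le2^{(16\kappa-k)/3}\le2^{-k/4}<k^{-2}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:spaces}
Let $\sigma,\tau\in\cG$ and $\delta=\dist(\sigma,\tau)$.
\begin{enumerate}
\item $\dim K_\sigma=k-e$, and any $4\kappa$ of the functionals $v\mapsto v[t]$ are linearly independent on $K_\sigma$.
\item The bilinear form restricted to $K_\sigma\times K_\tau$ has rank $\delta$ if $\delta\le4\kappa$, and rank greater than $2\kappa$ otherwise.
\item If $\sigma^1,\dots,\sigma^k$ are also good, then $K_\sigma+K_{\sigma^1}+\dots+K_{\sigma^k}=U^\perp$.
\end{enumerate}
\end{claim}

\begin{proof}
For $v\in L_\sigma$ and $u\in U$ we have $\ip{v}{u}=\sum_t v[t]\,u_{t,1-\sigma_t}$. So the linear relations among the functionals $v[t]$ on $K_\sigma$ are exactly the vectors $(u_{t,1-\sigma_t})_{t\in[k]}$ with $u\in U$. Such a vector contains the values of $p_u$ at $5\kappa$ or more points. If $u\ne0$, fewer than $\kappa$ of these values vanish, so the vector has more than $4\kappa$ nonzero entries. This proves the first item.

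If $\delta\le4\kappa$, the second item follows from the first and \eqref{eq:pairing}. In general the form has rank $\delta$ on $L_\sigma\times L_\tau$. Passing to a subspace of codimension $e$ on each side lowers the rank by at most $2e\le2\kappa$.

For the third item choose $v_t\in K_{\sigma^t}$ with $v_t[t]=1$. Modulo $L_\sigma$, the vectors $v_1,\dots,v_k$ are distinct unit vectors. The sum therefore has dimension at least $(k-e)+k=\dim U^\perp$.
\end{proof}

For each $\sigma\in\cG$ take an integer basis $b_1,\dots,b_{k-e}$ of $K_\sigma$ and let
\[
V_\sigma=\Bigl\{\sum_{j=1}^{k-e}z^{j-1}b_j:\ z=1,\dots,k2^k\Bigr\}.
\]
Any $k-e$ vectors of $V_\sigma$ form a basis of $K_\sigma$. In particular,
\begin{equation}\label{eq:color}
\text{every coloring of $V_\sigma$ with at most $2^k$ colors has a monochromatic basis of $K_\sigma$.}
\end{equation}
Introduce a variable $y_{\sigma,v}$ for each $\sigma\in\cG$ and $v\in V_\sigma$, and variables $x_1,\dots,x_M$. Define
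\begin{equation}\label{eq:f}
f=Q(Y)+\Bigl\langle Y,\ \sum_{i=1}^Mx_ia_i\Bigr\rangle,
\qquad\text{where } Y=\sum_{\sigma\in\cG}\sum_{v\in V_\sigma}y_{\sigma,v}\,v .
\end{equation}
Let $A$ be the matrix of $f$. Its entry at $(y_{\sigma,v},y_{\tau,v'})$ is $\ip{v}{v'}$, its entry at $(y_{\sigma,v},x_i)$ is $\ip{v}{a_i}$, and its entry at $(x_i,x_{i'})$ is zero. The diagonal vanishes, so $f$ is multilinear. The bases can be found by Gaussian elimination, which gives the stated bounds on time and bit complexity. Note that $Y$ depends only on $U_0$ and $k$.

\subsection{Gates of High Degree Do Not Help}

\begin{lemma}\label{lem:nohigh}
For no $1\le j\le k$ is $f$ the sum of $k-j$ quadratic gates and a quadratic form $R$ of rank at most $j-1$.
\end{lemma}

\begin{proof}
Suppose that it is. The all-ones label and its neighbors are good, so by Claim~\ref{cl:spaces} the sets $V_\sigma$ together span $U^\perp$, which has codimension $e$. Hence
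\[
2k-2\kappa\le2k-2e\le\rank A\le2(k-j)+j-1,
\]
and so $j<2\kappa$.

Apply Observation~\ref{obs:gram} to $f-R$. Each variable receives a vector in $\cZ_{k-j}$, and we choose a label in $\{0,1\}^{k-j}$ whose subspace contains that vector. By \eqref{eq:color}, each $V_\sigma$ contains a basis $B_\sigma$ of $K_\sigma$ whose variables have a common label. Since $|\cG|>2^{k-1}$, this label is the same for all $\sigma$ in some set $\cC\subseteq\cG$ with $|\cC|>2^{j-1}$.

Let $A'$ be the principal submatrix of $A$ on the variables $y_{\sigma,v}$ with $\sigma\in\cC$ and $v\in B_\sigma$. By \eqref{eq:pairing} the matrix of $f-R$ vanishes there, so $\rank A'\le j-1$. But $\rank A'$ is the rank of the bilinear form on $\sum_{\tau\in\cC}K_\tau$, and we now show that this is at least $j$.

Fix $\sigma\in\cC$. If some $\tau\in\cC$ has $\dist(\sigma,\tau)>4\kappa$, then the rank exceeds $2\kappa>j$ by Claim~\ref{cl:spaces}. Otherwise, let $D$ be the set of positions on which the labels in $\cC$ do not all agree. As $2^{|D|}\ge|\cC|>2^{j-1}$, we have $|D|\ge j$. For $t\in D$ choose $\tau\in\cC$ with $\tau_t\ne\sigma_t$. By the first item of Claim~\ref{cl:spaces} there is $v_t\in K_\tau$ with $v_t[t]=1$ and with $v_t[t']=0$ at all other positions where $\sigma$ and $\tau$ differ. Then $\ip{v}{v_t}=v[t]$ for all $v\in K_\sigma$. Any $j$ of these functionals are independent on $K_\sigma$, so the rank is at least $j$. This is a contradiction.
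\end{proof}

\subsection{Circuits with Quadratic Gates}

\begin{lemma}\label{lem:rigid}
If $f$ is a sum of $k$ quadratic gates over $\F$, then the coset instance has a solution over $\F$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:gram}, we can assign vectors in $\cZ_k$ to the variables so that their Gram matrix is $A$. Let $\widehat w_i$ be the vector of $x_i$. We may apply symmetries to all assigned vectors simultaneously.

By \eqref{eq:color}, for each $\sigma\in\cG$ there are a label $\phi(\sigma)$ and a basis of $K_\sigma$ inside $V_\sigma$ whose assigned vectors all lie in $L_{\phi(\sigma)}$. Extend the assignment on this basis to a linear map $\iota_\sigma:K_\sigma\to L_{\phi(\sigma)}$. By bilinearity, for all $v\in K_\sigma$ and $v'\in K_\tau$,
\begin{equation}\label{eq:iso}
\ip{\iota_\sigma v}{\iota_\tau v'}=\ip{v}{v'}
\qquad\text{and}\qquad
\ip{\iota_\sigma v}{\widehat w_i}=\ip{v}{a_i}.
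\end{equation}

\paragraph*{Step 1: the labels.}
By \eqref{eq:pairing}, the form $\ip{\iota_\sigma v}{\iota_\tau v'}$ has rank at most $\dist(\phi(\sigma),\phi(\tau))$. Together with Claim~\ref{cl:spaces} this gives
\[
\dist(\phi(\sigma),\phi(\tau))\ge\min\{\dist(\sigma,\tau),2\}.
\]
So $\phi$ is injective, and labels with adjacent images are adjacent.

By Claim~\ref{cl:count}, fewer than $2^k/k^2$ labels lie outside $\phi(\cG)$. Each of them belongs to $1+k+\binom k2\le k^2$ balls of radius two. Hence some ball of radius two lies inside $\phi(\cG)$. Let $\phi(\sigma)$ be its center. The label $\sigma$ is fixed from now on.

The $k$ neighbors of $\phi(\sigma)$ have $k$ distinct preimages, all adjacent to $\sigma$. These must be $\sigma^1,\dots,\sigma^k$, which are therefore good. After permuting pairs and swapping within pairs, we may assume that $\phi(\sigma)=\sigma$ and $\phi(\sigma^t)=\sigma^t$ for all $t$. For $t\ne t'$, the preimage of $\sigma^{tt'}$ is a common neighbor of $\sigma^t$ and $\sigma^{t'}$ other than $\sigma$, so it is $\sigma^{tt'}$. Thus every label within distance two of $\sigma$ is good and is fixed by $\phi$.

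\paragraph*{Step 2: the coefficients.}
Let $\tau\in\{\sigma,\sigma^1,\dots,\sigma^k\}$ and $t\in[k]$. For $v\in K_\tau$ and $v'\in K_{\tau^t}$, equations \eqref{eq:pairing} and \eqref{eq:iso} give
\[
(\iota_\tau v)[t]\cdot(\iota_{\tau^t}v')[t]=v[t]\,v'[t].
\]
The right side is a product of two nonzero functionals. So there is a scalar $\gamma(\tau,t)\ne0$ such that
\[
(\iota_\tau v)[t]=\gamma(\tau,t)\,v[t]\qquad\text{and}\qquad(\iota_{\tau^t}v')[t]=\gamma(\tau,t)^{-1}v'[t].
\]
Rescale the pairs so that $\gamma(\sigma,t)=1$ for all $t$. Then also $\gamma(\sigma^t,t)=1$. For $t\neq t'$, $v\in K_{\sigma^t}$ and $v'\in K_{\sigma^{t'}}$, equation \eqref{eq:iso} now reads
\[
\gamma(\sigma^{t'},t)\,v[t]v'[t]+\gamma(\sigma^t,t')\,v[t']v'[t']=v[t]v'[t]+v[t']v'[t'] .
\]
By Claim~\ref{cl:spaces} the four coordinates in this equation can take arbitrary values, so both scalars equal $1$. Therefore $\iota_\tau v=v$ for every $\tau\in\{\sigma,\sigma^1,\dots,\sigma^k\}$ and every $v\in K_\tau$.

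\paragraph*{Step 3: the cosets.}
The second equation in \eqref{eq:iso} now says that $\widehat w_i-a_i$ is orthogonal to $K_\sigma+K_{\sigma^1}+\dots+K_{\sigma^k}=U^\perp$. Hence $\widehat w_i\in(a_i+U)\cap\cZ_k$. The vectors $\widehat w_i$ are pairwise orthogonal, because the corresponding entries of $A$ vanish. Each of their last $k-\kappa$ pairs has second entry zero, so these pairs contribute nothing to $\ip{\widehat w_i}{\widehat w_{i'}}$. Deleting them leaves a solution of the coset instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:force}]
Suppose that the vectors $a_i+u_i$, with $u_i\in U_0$, form a solution. Extend $a_i$ and $u_i$ to $k$ pairs as in the construction and let $w_i$ be their sum. The new pairs have second entry zero, so the $w_i$ lie in $\cZ_k$ and are pairwise orthogonal. Also $\ip{v}{w_i}=\ip{v}{a_i}$ for all $v\in U^\perp$. Assigning $v$ to $y_{\sigma,v}$ and $w_i$ to $x_i$ therefore gives the Gram matrix $A$. By Observation~\ref{obs:gram}, the first statement implies the second.

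The second statement trivially implies the third. The third implies the second by Lemmas~\ref{lem:degree} and~\ref{lem:nohigh}, and the second implies the first by Lemma~\ref{lem:rigid}.
\end{proof}

\section{The Lower Bounds}

\subsection{Tests on a Shared Matrix}

Both lower bounds use the following special kind of coset instance.

\begin{definition}\label{def:tests}
An \emph{$(m,s)$ test system} has integer linear forms $\xi_t(u,\lambda)$ and $\zeta_t(u,\lambda)$, for $t\in[s]$, in the variables $u=(u_1,\dots,u_m)$ and at most $s$ \emph{hidden} variables $\lambda$. It also has a list of \emph{tests}, each a triple $(q,\alpha,\beta)\in\Z^m\times\Z^s\times\Z^s$. A matrix $\theta\in\F^{m\times m}$ \emph{passes} such a test if there are values $\lambda$ in $\F$ with
\[
\bigl(\xi_t(\theta q,\lambda)+\alpha_t\bigr)\cdot\bigl(\zeta_t(\theta q,\lambda)+\beta_t\bigr)=0\qquad\text{for all }t\in[s].
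\]
\end{definition}

The linear forms are common to all tests, while the constant terms and the values of the hidden variables are not. A form may be zero. In that case the factor is a constant, which lets each test switch the equation on or off.

\begin{lemma}\label{lem:tests}
From an $(m,s)$ test system one can construct in polynomial time a coset instance of size $\kappa=2m+2s$ that has a solution over $\F$ if and only if some $\theta\in\F^{m\times m}$ passes all the tests. The subspace and $m$ of the vectors do not depend on the tests. There is one further vector for each test, and it is a fixed linear function of $(q,\alpha,\beta)$.
\end{lemma}

\begin{proof}
For $u,u',p,q\in\F^m$, let $w(u,u',\lambda;p,q,\alpha,\beta)$ be the vector with the following pairs. For each $r\in[m]$ it has the two pairs
\[
(u_r,\ p_r),\qquad(u'_r,\ -q_r),
\]
and for each $t\in[s]$ it has the two pairs
\[
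\bigl(\xi_t(u,\lambda)+\alpha_t,\ \ \pm(\zeta_t(u,\lambda)+\beta_t)\bigr),
\]
one for each sign. This vector is linear in its arguments. The two pairs with index $t$ cancel in the bilinear form, so for any two such vectors
\begin{equation}\label{eq:memory}
\ip{w}{\tilde w}=u\cdot\tilde p+\tilde u\cdot p-u'\cdot\tilde q-\tilde u'\cdot q .
\end{equation}
Let $U_0$ be the space of all vectors $w(u,u',\lambda;0,0,0,0)$. Its dimension is between $1$ and $2m+s\le\kappa$. The instance has a \emph{row vector} $w(0,0,0;e_r,0,0,0)$ for each $r\in[m]$ and a \emph{test vector} $w(0,0,0;0,q,\alpha,\beta)$ for each test. A solution chooses $(u,u',\lambda)$ separately for each of these vectors.

Suppose that $\theta$ passes all tests. For row $r$ choose $u=0$ and $\lambda=0$, and let $u'$ be the $r$-th row of $\theta$. For a test choose $u=\theta q$, $u'=0$ and the values $\lambda$ that witness it. All resulting vectors lie in $\cZ_\kappa$. By \eqref{eq:memory}, two rows are orthogonal, two tests are orthogonal, and the product of row $r$ with a test is $(\theta q)_r-(\theta q)_r=0$.

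Conversely, given a solution, let the $r$-th row of $\theta$ be the vector $u'$ chosen for row $r$. Let $u$ and $\lambda$ be the values chosen for some test. By \eqref{eq:memory}, orthogonality to row $r$ means $u_r=(\theta q)_r$. So $u=\theta q$, and membership in $\cZ_\kappa$ shows that $\theta$ passes the test.
\end{proof}

\subsection{The Reduction from 3SAT}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Let $m=\lceil N^{1/3}\rceil$. After adding unused variables, name the variables of $\Phi$ as $X_{r,h,b}$, with $r,h\in[m]$ and $0\le b<m$. By repeating literals, assume that each clause has exactly three. Assignments correspond to matrices with entries in $\{0,\dots,2^m-1\}$ through $\theta_{r,h}=\sum_b2^bX_{r,h,b}$.

The hidden variables are $\lambda_{j,b}$ for $j\in[3]$ and $0\le b<3m$, together with $\mu_1,\mu_2,\mu_3,\nu_1,\nu_2$. A test is specified by $q$ and by constants $\rho_{j,r},\eta_{j,b},\epsilon_j\in\{0,1\}$. With $u=\theta q$, its equations are
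\begin{align}
\lambda_{j,b}\,(\lambda_{j,b}-1)&=0&&(j\in[3],\ 0\le b<3m),\label{eq:t1}\\
\Bigl(u_r-\sum_{b<3m}2^b\lambda_{j,b}\Bigr)\,\rho_{j,r}&=0&&(j\in[3],\ r\in[m]),\label{eq:t2}\\
(\lambda_{j,b}-\epsilon_j-\mu_j)\,\eta_{j,b}&=0&&(j\in[3],\ 0\le b<3m),\label{eq:t3}\\
\mu_1\nu_1=\mu_2\nu_2=\mu_3(1-\nu_1-\nu_2)&=0.\label{eq:t4}
\end{align}
There are $s=21m+3$ equations and $9m+5\le s$ hidden variables. Only the constant terms of the factors depend on the test, so this is an $(m,s)$ test system. In the tests below, constants that are not mentioned are zero.

\paragraph*{Range tests.}
For each $r,h\in[m]$ include two tests with $\rho_{1,r}=1$, one with $q=e_h$ and one with $q=2^{2m}e_h$. Equations \eqref{eq:t3} are switched off, and \eqref{eq:t4} can be met by taking $\mu=0$. So such a test is passed exactly when $u_r\in\{0,\dots,2^{3m}-1\}$. The two tests together say that $\theta_{r,h}\in\{0,\dots,2^m-1\}$. Hence $\theta$ passes all range tests if and only if it encodes an assignment.

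\paragraph*{Clause tests.}
Consider a clause whose $j$-th literal is true when $X_{r_j,h_j,b_j}=\epsilon_j$. Include the test with these values $\epsilon_j$ and with
\[
q=e_{h_1}+2^me_{h_2}+2^{2m}e_{h_3},\qquad\rho_{j,r_j}=1,\qquad\eta_{j,(j-1)m+b_j}=1\qquad(j\in[3]).
\]
Let $\theta$ encode an assignment. Then $u_{r_j}=\theta_{r_j,h_1}+2^m\theta_{r_j,h_2}+2^{2m}\theta_{r_j,h_3}$ is an integer in $[0,2^{3m})$, and its binary digit in position $(j-1)m+b_j$ is $X_{r_j,h_j,b_j}$. Equations \eqref{eq:t1} and \eqref{eq:t2} hold exactly when the $\lambda_{j,b}$ are the binary digits of $u_{r_j}$. Equations \eqref{eq:t3} then say that $\mu_j=X_{r_j,h_j,b_j}-\epsilon_j$. Finally, \eqref{eq:t4} can be solved for $\nu_1,\nu_2$ exactly when some $\mu_j$ is zero. So $\theta$ passes the test if and only if the assignment satisfies the clause.

\medskip
Thus, over any field of characteristic zero, some matrix passes all tests if and only if $\Phi$ is satisfiable. There are $\poly(m)$ tests, and all numbers have $O(m)$ bits. Lemma~\ref{lem:tests} gives a coset instance of size $\kappa=44m+6\le50m$. Apply Theorem~\ref{thm:force} with $k=3200m$.
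\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Suppose that a reconstruction algorithm runs in time $T(k)\poly(n,c)$. Given $\Phi$, construct $f$ and run the algorithm on it, stopping when the time bound is exceeded. Accept if the output is a multilinear $\sps$ circuit over a number field and a randomized identity test confirms that it computes $f$. These checks take time polynomial in the sizes of the output and of $f$. By Theorem~\ref{thm:sat}, this decides 3SAT with bounded error in time $T(k)^{O(1)}2^{O(k)}$, where $k=O(N^{1/3})$. This proves the first item and the first assertion of the second.

For the last assertion, fix $\delta>0$ and add unused variables to $f$ until $n=\lceil2^{\delta N}\rceil$. For large $N$ this is possible and gives $k\le k_0(n)$. A polynomial time algorithm would then decide 3SAT in time $2^{O(\delta N)}$, with an implied constant that does not depend on $\delta$.
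\end{proof}

\subsection{A Quadratic Whose Small Restrictions Need Fewer Gates}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:restrict}]
Let $m=\lfloor k/640\rfloor\ge2$ and $\Gamma=\{0,\dots,2^m-1\}^m$. All our tests have $q=e_1$, so $u$ is the first column of $\theta$. The hidden variables are $\lambda_0,\dots,\lambda_m$ and $\nu_1,\dots,\nu_m$. Write $\Lambda=\sum_{b<m}2^b\lambda_b$. A test is specified by constants $\rho,z\in\Z^m$ and $\epsilon\in\Z$, and its equations are
\begin{align*}
\lambda_b\,(\lambda_b-1)&=0&&(0\le b\le m),\\
(u_r-\Lambda)\,\rho_r&=0&&(r\in[m]),\\
\bigl(u_r-z_r-1-\Lambda+(2^m+1)\lambda_m\bigr)\,\nu_r&=0&&(r\in[m]),\\
(\nu_1+\dots+\nu_m-\epsilon)\cdot1&=0 .
\end{align*}
This is an $(m,3m+2)$ test system.

For each $r\in[m]$ include the test $(\rho,z,\epsilon)=(e_r,0,0)$. Since it allows $\nu=0$, it is passed exactly when $u_r\in\{0,\dots,2^m-1\}$. Together these tests say that $u\in\Gamma$.

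For each $z\in\Gamma$ include the test $(0,z,1)$. It forces some $\nu_r$ to be nonzero, and it allows $\nu=e_r$ for any $r$. As the $\lambda_b$ range over $\{0,1\}$, the number $1+\Lambda-(2^m+1)\lambda_m$ ranges over $\{\pm1,\dots,\pm2^m\}$. So for $u\in\Gamma$ this test is passed exactly when $u\ne z$.

No matrix passes all the tests. If the test for a single $z\in\Gamma$ is dropped, then any matrix with first column $z$ passes the rest.

The coset instance of Lemma~\ref{lem:tests} has size $8m+4\le10m\le k/64$. Let $f$ be its polynomial \eqref{eq:f}, and let $x_z$ and $a_z$ be the variable and the vector of the test for $z$. By Theorem~\ref{thm:force}, $f$ has no multilinear $\sps$ circuit. Setting $x_z=0$ gives the polynomial of the system without that test, which is a sum of $k$ quadratic gates. One more gate supplies the monomials containing $x_z$, so $k+1$ gates suffice for $f$.

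Next we substitute an arbitrary value $\beta$ for $x_z$. As $2^m\ge4$, there is a choice of sign for which $z'=z\pm e_1$ and $z''=z\pm2e_1$ both lie in $\Gamma$. The vector $a_z$ is an affine function of $z$, so $a_z=2a_{z'}-a_{z''}$. By \eqref{eq:f}, the polynomial $f|_{x_z=\beta}$ is obtained from $f|_{x_z=0}$ by replacing $x_{z'}$ with $x_{z'}+2\beta$ and $x_{z''}$ with $x_{z''}-\beta$. Shifts preserve multilinear $\spsd{2}$ circuits, so $f|_{x_z=\beta}$ has one.

A set $B$ of fewer than $|\Gamma|=2^{m^2}$ variables omits some $x_z$. Then $f|_{B,b}$ is a restriction of $f|_{x_z=\beta}$ for some $\beta$, and it too has a multilinear $\spsd{2}$ circuit.
\end{proof}

\section{The Upper Bounds}

Throughout this section $d\ge2$, and $f(x)=g(\sum_ix_iv_i)$ is as in Lemma~\ref{lem:essential}, with $v_i\in\F^m$. Constant polynomials are trivial, so we assume $m\ge1$.

\subsection{Templates}

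Index the coordinates of $\F^{kd}$ by $[k]\times[d]$, and let $P(y)=\sum_{t=1}^k\prod_{j=1}^dy_{t,j}$. Labels are now strings $\sigma\in[d]^k$, and $L_\sigma$ is the span of the $k$ unit vectors with indices $(t,\sigma_t)$. After padding its gates with constant factors, a multilinear $\spsd{d}$ circuit is the same thing as an expression $P(p+\sum_ix_iw_i)$ with $p\in\F^{kd}$ and $w_i\in\bigcup_\sigma L_\sigma$.

\begin{definition}
A \emph{template} is a triple $(p,M,\pi)$ with $p\in\F^{kd}$, $M\in\F^{kd\times kd}$ and $\pi\in\F^{m\times kd}$. It is \emph{valid} if $P(p+Mz)=g(\pi Mz)$ as polynomials in $z$. It \emph{covers} $v\in\F^m$ if there are a label $\sigma$ and a vector $w\in L_\sigma$ with $Mw=w$ and $\pi w=v$.
\end{definition}

The map $\pi$ need not be injective on the image of $M$. This is what allows linear forms outside the span of the essential variables.

\begin{lemma}\label{lem:template}
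Let $B\subseteq[n]$ be such that the vectors $v_i$, $i\in B$, span $\F^m$. Then $f|_{B,0}$ has a multilinear $\spsd{d}$ circuit if and only if some valid template covers all of these vectors. A circuit can be obtained from the template by solving $d^k$ linear systems for each $i\in B$.
\end{lemma}

\begin{proof}
All sums are over $i\in B$. Given a valid template, find for each $i$ a vector $w_i$ showing that $v_i$ is covered, by trying all labels. Substituting $z=\sum x_iw_i$ gives $P(p+\sum x_iw_i)=g(\sum x_iv_i)=f|_{B,0}$.

Conversely, let $f|_{B,0}=P(p+\sum x_iw_i)$ be a multilinear circuit. Suppose that $\sum\alpha_iw_i=0$. Then the derivative of $f|_{B,0}$ in direction $\alpha$ vanishes. Since the $v_i$ span $\F^m$, so does the derivative of $g$ in direction $\sum\alpha_iv_i$. The partial derivatives of $g$ are independent, so $\sum\alpha_iv_i=0$. Hence there is a linear map $\pi$ with $\pi w_i=v_i$ for all $i\in B$. Let $M$ be a projection onto the span of the $w_i$. We can write $Mz=\sum x_i(z)w_i$ with linear forms $x_i(z)$, and then $P(p+Mz)=g(\sum x_i(z)v_i)=g(\pi Mz)$. So $(p,M,\pi)$ is valid and covers each $v_i$ with $i\in B$.
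\end{proof}

\subsection{A Set of Variables That Preserves the Fan-in}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:restrict}]
First suppose that $m>kd$. The matrix whose rows are the coefficient vectors of the partial derivatives of $f$ has a nonsingular submatrix of order $kd+1$. Let $B$ consist of the variables that index its rows or occur in the monomials that index its columns. Then $|B|\le(kd+1)d\le(d^k+1)^{kd}$. The same submatrix occurs for $f|_{B,0}$, which therefore has more than $kd$ essential variables and no $\spsd{d}$ circuit.

Now suppose that $m\le kd$, and put $D=d^k$. Choose $B$ so that the tensors $v_i^{\otimes D}$, $i\in B$, form a basis of the span of $v_1^{\otimes D},\dots,v_n^{\otimes D}$. These tensors are symmetric, so $|B|\le(D+1)^m$. Every form of degree $D$ that vanishes at $v_i$ for all $i\in B$ vanishes at all of $v_1,\dots,v_n$. Applying this to powers of linear forms shows that the $v_i$, $i\in B$, span $\F^m$.

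Assume that $f|_{B,0}$ has a multilinear $\spsd{d}$ circuit. By Lemma~\ref{lem:template}, some valid template covers $v_i$ for all $i\in B$. The set of vectors that it covers is a union of $D$ subspaces, one for each label. Suppose that some $v_j$ lies outside this union. For each subspace choose a linear form that vanishes on it but not at $v_j$. The product of these $D$ forms vanishes at $v_i$ for all $i\in B$ and not at $v_j$, which is impossible. So the template covers all of $v_1,\dots,v_n$, and by Lemma~\ref{lem:template}, $f$ has a multilinear $\spsd{d}$ circuit.
\end{proof}

\begin{remark}\label{rem:fields}
This proof and that of Lemma~\ref{lem:template} also work in characteristic greater than $d$, and they are constructive. Given $g$ and the $v_i$, they use only linear algebra to reduce the reconstruction of $f$ to that of a polynomial in at most $(d^k+1)^{kd}$ variables. For that polynomial one can solve directly for all coefficients of a multilinear circuit. This avoids the problem in Example~\ref{ex:gap} over such fields as well, although we do not claim the dependence on $k$ and $d$ stated in \cite{PSV24}.
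\end{remark}

\subsection{The Reconstruction Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $T=2^{k^3d^2\log d}$. Compute the vectors $v_i$ using Lemma~\ref{lem:essential}. Since $m\le kd$, the polynomial $g$ has at most $2^{kd+d}$ coefficients, which we find by interpolation. By Lemma~\ref{lem:template} there is a valid template that covers $v_1,\dots,v_n$, and it suffices to find one.

Treat the entries of the template as $\ell=O(k^2d^2)$ real unknowns, separating real and imaginary parts if $\F=\C$. For a label $\sigma$, let $A_\sigma$ be the $(m+kd)\times k$ matrix of the map $w\mapsto(\pi w,\,w-Mw)$ on $L_\sigma$. Let $A_{\sigma,i}$ be $A_\sigma$ with the extra column $(v_i,0)$. Then $v_i$ is covered exactly when $\rank A_{\sigma,i}=\rank A_\sigma$ for some $\sigma$.

For a matrix $A$, let $E_j(A)$ be the sum of the squared absolute values of its minors of order $j$, with $E_0=1$. It is nonnegative, and it vanishes exactly when $\rank A<j$. For our matrices it is a real polynomial of degree at most $2j$ in the unknowns.

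The \emph{rank vector} $(\rank A_\sigma)_\sigma$ of a template is determined by the signs of the $kd^k$ polynomials $E_j(A_\sigma)$, $j\in[k]$. By Theorem~\ref{thm:bpr} we can list all rank vectors that occur, in time $(2k^2d^k)^{O(\ell)}=T^{O(1)}$. For each vector $(r_\sigma)_\sigma$ on the list, consider the conditions
\begin{equation}\label{eq:system}
\text{the template is valid},\qquad
\prod_\sigma E_{r_\sigma}(A_\sigma)\ne0,\qquad
\sum_{i=1}^n\prod_\sigma E_{r_\sigma+1}(A_{\sigma,i})=0 .
\end{equation}
If they hold, then for every $i$ there is a label $\sigma$ with $\rank A_{\sigma,i}\le r_\sigma\le\rank A_\sigma$, so every $v_i$ is covered. Conversely, a valid template that covers every $v_i$ satisfies \eqref{eq:system} for its own rank vector.

Validity is the vanishing of a single polynomial of degree $O(d)$, namely the sum of the squared absolute values of the coefficients of $P(p+Mz)-g(\pi Mz)$. So \eqref{eq:system} is a sign condition on three polynomials of degree $O(kd^k)$ in $\ell$ variables. They have $(kd^k)^{O(\ell)}=T^{O(1)}$ monomials, and they can be written down, with denominators cleared, in time $T^{O(1)}\poly(n,c)$.

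Apply Theorem~\ref{thm:bpr} to \eqref{eq:system} for each rank vector on the list. At least one of these systems has a solution, and we obtain a template over a number field in total time $T^{O(1)}\poly(n,c)$. Solving the $nd^k$ linear systems of Lemma~\ref{lem:template} over this field takes time of the same form, and gives the circuit.
\end{proof}

\end{document}
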